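# Consistency conditions for the scores of Compound Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A compound random measure (CoRM) is built from a directing Lévy measure and a score distribution. We determine which features of the scores can be learned from one partially exchangeable sample when nothing is known about the directing measure. Under moment conditions on the scores, a parameter can be estimated consistently for all directing measures if and only if this is possible for the stable ones and their analogue of index zero. In particular, independent scores can be recovered nonparametrically, up to scale, from three groups. Two groups are not enough in general. They are enough for every directing measure of positive index whose Mellin transform does not have a simple pole at that index. For smooth parametric scores and regularly varying directing measures, the estimator nearly attains the best rate available when the directing measure is known.

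## 1 Introduction

Bayesian nonparametric models for grouped data require dependent random probability measures. Many of them are obtained by normalizing vectors of completely random measures, following the univariate construction of Regazzini et al. (2003). In the *compound random measures* (CoRMs) of Griffin and Leisen (2017), all groups share the jumps of one directing process, and each group multiplies them by its own random scores. CoRMs have been used for density regression (Griffin and Leisen, 2018) and for sparse graphs (Todeschini et al., 2020). Riva Palacio and Leisen (2018) studied when the two ingredients define a proper prior, and how regular variation passes from the directing measure to the marginals.

Once the prior is well posed, the score distribution is fitted to data and read as a description of the dependence between groups. It is not evident that data contain this information. A sample of any size comes from a single realization of the CoRM, and the directing measure itself cannot be learned from it. Moreover, an atom enters the sample according to the product of its jump and its score. The scores of the observed atoms are therefore biased, in a way that depends on the directing measure and may change from one scale to the next.

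The closest results we know address other settings. For a single group, Korwar and Hollander (1973) estimate the mass of a Dirichlet process, and Franssen and van der Vaart (2022) estimate the type of a Pitman–Yor process under regular variation with second-order conditions. Nguyen (2016) recovers the base measure of a hierarchical Dirichlet process from a growing number of groups. Riva Palacio and Leisen (2021) fit gamma scores by maximum likelihood when the jumps are observed and the directing measure is stable. Jacobsen et al. (2009) study the recovery of one factor of a multiplicative convolution when the other is known. Kotlarski (1967), and later Evdokimov and White (2012), identify independent factors that share a common one, when the common factor has a probability law.

In this paper we give a necessary and sufficient condition for a parameter of the scores to be learnable under an arbitrary directing measure. The condition says that stable directing measures are the only obstruction. We need no regular variation, no density for the directing measure and no restriction on its index. We also find what can be learned away from the stable case, and at which rate.

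The proof rests on three observations. First, the times at which the atoms are discovered in the various groups form a Poisson process of CoRM type, up to a random rescaling. This refines the Poisson embedding of Karlin (1967). Second, this process has an exact symmetry that does not involve the directing measure. The symmetry is an analogue of the cross-relation used in blind channel identification by Xu et al. (1995). Third, Landau's theorem on Laplace transforms of positive measures shows that a wrong score distribution can imitate the symmetry only if it imitates the true one under a stable directing measure. For independent scores the final step is Kotlarski's argument.

Section 2 fixes the notation. Section 3 contains the main theorem and the estimator. Section 4 treats directing measures far from the stable ones, and rates of convergence. Section 5 concludes. All proofs are in Section 6.

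## 2 Preliminaries

Let $d\ge2$, and let $\alpha$ be a nonatomic probability measure on a Polish space $\mathbb X$. A *directing measure* is a measure $\rho$ on $(0,\infty)$ with
$$
\int\min\{1,z\}\,\rho(\mathrm dz)<\infty,\qquad \rho((0,\infty))=\infty .
$$
A *score distribution* is the law $H$ of a vector $S=(S_1,\dots,S_d)$ in $(0,\infty)^d$.

**Definition 1.** Let $\{(z_i,\xi_i)\}$ be a Poisson process with intensity $\rho\otimes\alpha$, and let $(S_{i1},\dots,S_{id})$, $i\geq1$, be independent draws from $H$. The *CoRM* and the *normalized CoRM* are
$$
\mu_j=\sum_i z_iS_{ij}\,\delta_{\xi_i},\qquad \tilde P_j=\mu_j/T_j,\qquad T_j=\mu_j(\mathbb X),\qquad j=1,\dots,d .
$$

If the scores have finite means, then $0<T_j<\infty$ almost surely for every directing measure (Riva Palacio and Leisen, 2021, Theorem 5). Given the CoRM, the observations $X_{j,1},X_{j,2},\dots$ of group $j$ have law $\tilde P_j$, and all observations are independent. An *estimator* at stage $n$ is a function of the first $n$ observations of each group. It may use auxiliary randomness.

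Write $g(s)=(s_1\cdots s_d)^{1/d}$ for the geometric mean. Fix $p>1$, and let $\mathcal S_p$ be the set of score distributions with
$$
I(H)=\mathbb E\Big[g(S)^p+\sum_{j=1}^d\big(S_j+|\log S_j|\big)\Big]<\infty .
$$
The functional $I$ is lower semicontinuous for weak convergence, and the sets $\{I\le k\}$ are compact. A *rescaling* of $H$ is the law of $(c_1S_1,\dots,c_dS_d)$, with constants $c_j>0$. Normalization removes these constants, so only parameters that ignore them can be learned.

**Definition 2.** A *score model* consists of a set $\mathcal H\subset\mathcal S_p$ that is closed under rescaling, and a map $\theta$ from $\mathcal H$ to a metric space that is invariant under rescaling. We require $\mathcal H$ to be an increasing union of weakly compact sets $\mathcal H_k$, with $\theta$ continuous on each of them.

Intersecting with $\{I\le k\}$, we may assume that $I\le k$ on $\mathcal H_k$. The definition covers the usual parametric families and the whole of $\mathcal S_p$. It also covers the *model of independent scores*. There $p=2$, and $\mathcal H$ consists of all product laws with $\mathbb E[S_j+|\log S_j|]<\infty$ for each $j$. The parameter $\theta(H)$ is the list of the laws of $S_j/c_j$, with the weak topology, where $c_j$ solves $\mathbb E[S_j/(S_j+c_j)]=1/2$. Thus $\theta(H)$ is the entire score distribution up to rescaling.

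We use the reference measures
$$
\rho_s(\mathrm dz)=z^{-1-s}\,\mathrm dz\quad(0<s<1),\qquad \rho_0(\mathrm dz)=z^{-1}\mathbf 1\{z\le1\}\,\mathrm dz .
$$
We call $\rho$ *nearly $s$-stable* if $\rho-c\rho_s$ is a finite signed measure for some $c>0$. The gamma, beta, stable-beta and generalized gamma intensities are of this kind.

**Definition 3.** For $0\le s<p$, the *profile of order $s$* of $H\in\mathcal S_p$ is the probability measure
$$
\Lambda_s(H)(A)=\frac{\mathbb E\big[g(S)^s\,\mathbf 1\{S/g(S)\in A\}\big]}{\mathbb E[g(S)^s]} .
$$

For $0<s<1$ this is the spectral measure of the stable vector obtained by directing $H$ with $\rho_s$. Put $M_H(t)=\mathbb E[S_1^{t_1}\cdots S_d^{t_d}]$ and $\mathbf 1=(1,\dots,1)$. The profile is determined by, and determines, the characteristic function
$$
w\mapsto\frac{M_H(\frac sd\mathbf 1+iw)}{M_H(\frac sd\mathbf 1)},\qquad w\in\mathbb R^d,\quad \textstyle\sum_jw_j=0. \tag{1}
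$$

Finally, the *Mellin transform* and the *index* of a directing measure are
$$
\zeta(s)=\int_{(0,1]}z^s\rho(\mathrm dz),\qquad \sigma=\inf\{s>0:\zeta(s)<\infty\}\in[0,1].
$$

## 3 Consistency conditions

In this section we answer two questions:

1. which parameters can be estimated whatever the directing measure, see Theorem 1;
2. what this means for independent scores and for posterior distributions, see Corollaries 1 and 2.

**Theorem 1.** *For a score model $(\mathcal H,\theta)$ the following are equivalent.*

*(a) There is an estimator that converges almost surely to $\theta(H)$, for every $H\in\mathcal H$ and every directing measure.*

*(b) For each $s\in[0,1)$ there is an estimator that converges in probability to $\theta(H)$, for every $H\in\mathcal H$, when the directing measure is known to be $\rho_s$.*

*(c) For each $s\in[0,1)$ and all $H,H'\in\mathcal H$, the equality $\Lambda_s(H)=\Lambda_s(H')$ implies $\theta(H)=\theta(H')$.*

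*If (c) fails at some $s$, then no estimator is consistent over $\mathcal H$ for any given nearly $s$-stable directing measure.*

We now define the estimator that achieves (a). Fix $\gamma\in(1/2,1)$ and put $r=\lceil p\rceil$. For $y\in\mathbb R^d$ write
$$
m(y)=\max_jy_j,\qquad \pi(y)=(y_2-y_1,\dots,y_d-y_1).
$$
Inequalities between vectors are coordinatewise.

Generate $d$ independent Poisson processes of unit rate, with points $\tau_{j,1}<\tau_{j,2}<\cdots$, and assign the time $\tau_{j,l}$ to the observation $X_{j,l}$. Let $v_{ij}$ be the logarithm of the time of the $r$-th appearance of $\xi_i$ in group $j$, and let $v_i=(v_{i1},\dots,v_{id})$. Put
$$
A_n=\min_j\log\tau_{j,n},\qquad a_n=(1-1/p)A_n,\qquad N_n=\sum_{i:\,m(v_i)\le A_n}\delta_{v_i}.
$$
The measure $N_n$ is known at stage $n$.

For a score distribution $H$, let $G_H$ be the law of the vector $Y$ with $Y_j=\log(W_j/S_j)$. Here $S\sim H$, and the $W_j$ are $\mathrm{Gamma}(r,1)$ variables, independent of each other and of $S$. For measures $\eta$ and $G$ on $\mathbb R^d$, $a\in\mathbb R$ and $u\in\mathbb R^{d-1}$, define
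$$
\begin{aligned}
K[\eta,G](a)&=\iint\mathbf 1\{m(v)+m(y)\le a\}\,\eta(\mathrm dv)\,G(\mathrm dy),\\
\Delta[\eta,G](a,u)&=\iint\mathbf 1\{m(v)+m(y)\le a\}\big(\mathbf 1\{\pi(v)\le u\}-\mathbf 1\{\pi(y)\le u\}\big)\,\eta(\mathrm dv)\,G(\mathrm dy).
\end{aligned}
$$
The contrast of a candidate $H'$ is
$$
D_n(H')=\sup_{a\le a_n,\;u}\frac{|\Delta[N_n,G_{H'}](a,u)|}{(1+K[N_n,G_{H'}](a))^\gamma}.
$$
Enumerate the pairs $(k,H')$, where $H'$ runs through a countable dense subset of $\mathcal H_k$. Take the first pair for which $k+D_n(H')$ is within $1$ of its infimum over all pairs. Call its second entry $\hat H_n$, and set $\hat\theta_n=\theta(\hat H_n)$. This estimator uses only the ties among the observations.

**Corollary 1.** *In the model of independent scores with $d\ge3$, we have $\hat\theta_n\to\theta(H)$ almost surely for every $H$ and every directing measure. If $d=2$, no estimator is consistent over this model for any given nearly stable directing measure.*

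The next corollary covers the mixture models in which CoRMs are usually applied.

**Corollary 2.** *Assume (c), and put any prior on the pair $(H,\rho)$. Let group $j$ be sampled from $\tilde P_j$, or from a mixture $\int f(\cdot\mid x)\tilde P_j(\mathrm dx)$ on a Polish space, where the kernel $f$ identifies mixing distributions. Then, for almost every $(H,\rho)$ under the prior, the posterior law of $\theta(H)$ converges weakly to the point mass at the true value, almost surely.*

We close the section with two examples.

**Example 1: Gamma and inverse gamma scores.** Let $d=2$, $\phi>1$ and $s\in[0,1)$. Let $H$ have independent $\mathrm{Gamma}(\phi,1)$ coordinates. Let $H'$ have independent coordinates distributed as the reciprocal of a $\mathrm{Gamma}(\phi+s,1)$ variable. After tilting by $g(S)^s$, the coordinates are $\mathrm{Gamma}(\phi+s/2,1)$ variables in the first case and their reciprocals in the second. The ratio $S_2/S_1$ then has the same law in both cases, so $\Lambda_s(H)=\Lambda_s(H')$.

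The case $s=0$ includes the CoRM with Dirichlet marginals of Griffin and Leisen (2017). With two groups, no test can consistently separate its gamma scores from inverse gamma scores. With three groups, $\hat\theta_n$ does so.

**Example 2: Log-Gaussian scores.** Let $\log S$ be Gaussian with arbitrary mean and covariance. Tilting by $g(S)^s$ changes only the mean. Hence two such laws can be rescaled to have the same profile exactly when they have the same variogram $\operatorname{Var}(\log S_j-\log S_l)$, $1\le j,l\le d$. A continuous function of the covariance satisfies (a) if and only if it depends only on the variogram.

## 4 Other properties

This section gives two further properties of $\hat\theta_n$. The first is that more can be learned when the directing measure is far from stable. The second is a rate of convergence for the regularly varying directing measures considered by Riva Palacio and Leisen (2018).

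### 4.1 Directing measures without a simple pole

Let $\sigma>0$. We say that $\rho$ *has a pole* if $\zeta$ continues meromorphically to a neighbourhood of $\sigma$ and has a pole at $\sigma$. Otherwise we call $\rho$ *pole-free*. Nearly stable measures of positive index have a simple pole.

We say that $H$ and $H'$ *differ by a common factor* if $ZS$ and $Z'S'$ have the same law. Here $S\sim H$ and $S'\sim H'$, and $Z,Z'$ are positive scalar variables with finite means, independent of $S$ and $S'$ respectively.

**Theorem 2.** *(i) In a score model, $\theta$ can be estimated consistently under all pole-free directing measures if and only if $\theta(H)=\theta(H')$ whenever $H,H'\in\mathcal H$ differ by a common factor. In that case $\hat\theta_n$ is almost surely consistent under all of them.*

*(ii) In the model of independent scores with $d=2$, we have $\hat\theta_n\to\theta(H)$ almost surely for every $H$ and every directing measure that has index $\sigma>0$ and does not have a simple pole.*

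**Example 3: Slowly varying factors.** Let the tail integral $U(y)=\rho([y,\infty))$ satisfy
$$
U(y)=y^{-\sigma}\ell(1/y),\qquad \ell\text{ slowly varying at infinity}. \tag{2}
$$
Suppose that $0<\sigma<1$ and that $\ell$ tends to $0$ or to $\infty$. Integration by parts shows that $(s-\sigma)\zeta(s)$ has the same limit as $s\downarrow\sigma$, so there is no simple pole. Two groups then determine independent scores up to rescaling. By Corollary 1, they do not when $\ell$ is constant.

### 4.2 Regularly varying directing measures

Let $\Theta\subset\mathbb R^q$ be open. Let $H_\theta\in\mathcal S_p$, $\theta\in\Theta$, have densities $h_\theta$, and write $M_\theta=M_{H_\theta}$. Let $\mathcal H$ consist of all rescalings of these laws. Assume (2) with $\sigma\in[0,1)$, and the following conditions.

- **(A1)** The map $\theta\mapsto h_\theta$ is continuously differentiable into $L^1((1+g(s)^p)\,\mathrm ds)$.
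- **(A2)** If rescalings of $H_\theta$ and $H_{\theta'}$ have the same profile of order $\sigma$, then $\theta=\theta'$.
- **(A3)** At the true $\theta$, and for every direction $e\neq0$, the function $w\mapsto\partial_e\log M_\theta(\frac\sigma d\mathbf 1+iw)$ is not affine on any neighbourhood of $0$ in $\{\sum_jw_j=0\}$. The derivative is taken in $\theta$.

Condition (A3) is the infinitesimal form of (A2). We obtain a score model by letting $\theta$ and the scale constants range over increasing compact sets.

**Theorem 3.** *Under these conditions, almost surely,*
$$
|\hat\theta_n-\theta|=O\Big(U\big(n^{-(1-1/p)}\big)^{-(1-\gamma)}\Big).
$$
*Suppose also that $\int(\sqrt{h_{\theta'}}-\sqrt{h_\theta})^2(1+\sum_js_j)\,\mathrm ds=O(|\theta'-\theta|^2)$ as $\theta'\to\theta$. Then there are $\varepsilon>0$ and $\theta_n\to\theta$ with the following property. For all large $n$, every estimator, even one that knows $\rho$, has error at least $\varepsilon\,U(1/n)^{-1/2}$ with probability at least $1/4$, under $H_\theta$ or under $H_{\theta_n}$.*

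No second-order condition on $\ell$ is needed, and the estimator does not use $\sigma$.

**Example 4: Gamma scores.** Take independent $\mathrm{Gamma}(\phi_j,1)$ scores, with $\theta=(\phi_1,\dots,\phi_d)$ and any $d\ge2$. Condition (A1) holds for every $p$, as does the Hellinger bound. Along $w=(x,-x,0,\dots,0)$, the function (1) is proportional to
$$
\Gamma(\phi_1+\sigma/d+ix)\,\Gamma(\phi_2+\sigma/d-ix).
$$
Rescaling multiplies it by an exponential. The two factors have their poles on disjoint half-lines, and these poles determine $\phi_1$ and $\phi_2$. Applying this to each pair of coordinates gives (A2). The same argument with digamma functions gives (A3).

Choose $p$ large and $\gamma$ close to $1/2$. For $\sigma>0$ the error is then $O(n^{-\sigma/2+\delta})$, and for a gamma or beta directing measure it is $O((\log n)^{-1/2+\delta})$, with $\delta>0$ as small as desired. Neither exponent can be improved beyond $\delta=0$.

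## 5 Conclusions

Whether a feature of the scores can be learned under an unknown directing measure is decided by the profiles $\Lambda_s$, $0\le s<1$. For independent scores, three groups always suffice. With two groups, the difficulty is confined to directing measures with a simple pole or with index zero, and it does occur for the standard ones.

Some questions remain open. We assumed positive scores satisfying moment conditions. For two groups, we have not classified the measures with a simple pole or index zero that are not nearly stable. Theorem 3 is parametric and loses an arbitrarily small power. Corollary 2 holds for almost every parameter under the prior, whereas $\hat\theta_n$ is consistent for every parameter.

## 6 Supplementary Material: Proofs

We first recall two classical results.

- *Kiefer's inequality* (Kiefer, 1961). Let $F_J$ be the empirical distribution function of $J$ independent draws from a distribution function $F$ on a Euclidean space. Then $\mathbb P(\sup|F_J-F|>\varepsilon)\le Ce^{-cJ\varepsilon^2}$, where $c,C>0$ depend only on the dimension.
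- *Landau's theorem* (Widder, 1941, Chapter II, Theorem 5b). Suppose the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence $\sigma$. Then it has no holomorphic continuation to a neighbourhood of $\sigma$.

We write $x=-\log z$, and $\rho(\mathrm dx)$ for the image of $\rho$. The letter $B$ denotes a finite constant that may change from line to line. It may depend on the realization, but never on $n$, $a$ or $u$.

Let $Y\sim G_H$. For $t=\frac sd\mathbf 1+iw$ with $0\le s\le p$ and $w\in\mathbb R^d$,
$$
\mathbb E\,e^{-t\cdot Y}=M_H(t)\prod_{j=1}^d\frac{\Gamma(r-t_j)}{\Gamma(r)}, \tag{3}
$$
and the gamma factors are finite and nonzero. Since $m(Y)$ is at least the average of the coordinates of $Y$, it follows that
$$
\mathbb E\,e^{-p\,m(Y)}\le C_{p,d}\,I(H). \tag{4}
$$
If $H_n\to H$ weakly, the densities of $G_{H_n}$ converge pointwise, because the density of $\log W_j$ is bounded and continuous. By Scheffé's lemma, $G_{H_n}\to G_H$ in total variation.

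### 6.1 The discovery times

**Lemma 1.** *The observations and their times can be constructed so that*
$$
v_i=b+x_i\mathbf 1+Y_i,\qquad b=(\log T_1,\dots,\log T_d),
$$
*where the $Y_i$ are independent with law $G_H$, and independent of $\{x_i\}$.*

*Proof.* Given the CoRM, attach to each atom $i$ and group $j$ an independent Poisson process of rate $z_iS_{ij}$, whose points carry the label $\xi_i$. For fixed $j$, the superposition has rate $T_j$. Its labels are independent draws from $\tilde P_j$, independent of the positions of the points.

Multiplying time by $T_j$ gives a process of unit rate, independent of the CoRM and of the labels. The labels and the rescaled times therefore have the joint law of $(X_{j,l},\tau_{j,l})$. Before rescaling, the $r$-th point of atom $i$ in group $j$ is at $W_{ij}/(z_iS_{ij})$, where the $W_{ij}$ are independent $\mathrm{Gamma}(r,1)$ variables, independent of the CoRM. ∎

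The shift $b$ depends on the points, so we need bounds that hold for all shifts at once. For the realized values of the $T_j$, let $H^*\in\mathcal H$ be the rescaling of $H$ by the constants $1/T_j$. Then $G_{H^*}$ is $G_H$ shifted by $b$. Put
$$
N=\sum_i\delta_{v_i},\qquad \lambda=\int G_{H^*}(\,\cdot-x\mathbf 1)\,\rho(\mathrm dx),\qquad V(a)=\lambda\{m\le a\},
$$
and $Q(a,u)=\{v:m(v)\le a,\ \pi(v)\le u\}$. In $Q(a,u)$ we allow the coordinates of $u$ to be $+\infty$.

**Lemma 2.** *Almost surely, for all $a$ and $u$,*
$$
V(a)\le B(1+e^a),\qquad |N(Q(a,u))-\lambda(Q(a,u))|\le B(1+V(a))^\gamma .
$$

*Proof.* Let $N^0,\lambda^0,V^0$ be the same objects without the shift $b$. Then $N^0$ is a Poisson process with the deterministic intensity $\lambda^0$. Markov's inequality gives
$$
V^0(a)\le\rho((1,\infty))+e^a\zeta(1)\,\mathbb E\,e^{-m(Y)} .
$$
The function $V^0$ is continuous and increases from $0$ to $\infty$. Choose $c_k$ with $V^0(c_k)=2^k$, for $k\ge0$.

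On $\{m\le c_k\}$ the process $N^0$ consists of a Poisson number $J_k$ of independent, identically distributed points, and $J_k$ has mean $2^k$. By Chebyshev's inequality, $|J_k-2^k|>2^{\gamma k}$ has probability at most $2^{(1-2\gamma)k}$.

The sets $R=\{v\le c,\ \pi(v)\le u\}$ are lower orthants for the vector $(v,\pi(v))$. Condition on $J_k\le2^{k+1}$. By Kiefer's inequality, the counts of these points in all the sets $R$ are within $2^{\gamma k}$ of their conditional means, except with probability at most $C\exp(-c2^{(2\gamma-1)k-1})$. Both error probabilities are summable. By the Borel–Cantelli lemma, almost surely,
$$
|N^0(R)-\lambda^0(R)|\le B(1+V^0(a))^\gamma\qquad\text{for all }a\text{ and all }R\text{ with }c\le a\mathbf 1. \tag{5}
$$

Next, $\mathbb P(W_j\le e^ht)\le e^{rh}\,\mathbb P(W_j\le t)$ for $h\ge0$ and $t>0$, by a change of variable in the gamma integral. Conditioning on the scores gives $V^0(a+h)\le e^{rdh}V^0(a)$. With $\beta=\max_j|b_j|$, we obtain
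$$
V(a)\le V^0(a+\beta)\le e^{2rd\beta}V^0(a-\beta)\le e^{2rd\beta}V(a).
$$
The first inequality proves the first claim. The set $Q(a,u)-b$ is of the form $R$ with $c\le(a+\beta)\mathbf 1$, so (5) proves the second. ∎

### 6.2 The symmetry and the estimator

Let $H'\in\mathcal S_p$, and let $Y\sim G_{H^*}$ and $Y'\sim G_{H'}$ be independent. Since $m(x\mathbf 1+y)=x+m(y)$ and $\pi(x\mathbf 1+y)=\pi(y)$,
$$
\Delta[\lambda,G_{H'}](a,u)=\int\mathbb E\big[\mathbf 1\{x+m(Y)+m(Y')\le a\}\,\chi_u\big]\,\rho(\mathrm dx), \tag{6}
$$
where
$$
\chi_u=\mathbf 1\{\pi(Y)\le u\}-\mathbf 1\{\pi(Y')\le u\}.
$$
The integral converges absolutely, by (4) and Lemma 2. If $H'=H^*$, exchanging $Y$ and $Y'$ changes the sign of the integrand. Hence, whatever the directing measure,
$$
\Delta[\lambda,G_{H^*}]\equiv0. \tag{7}
$$

**Proposition 1.** *Almost surely, all the $\hat H_n$ lie in one set $\mathcal H_k$, and*
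$$
|\Delta[\lambda,G_{\hat H_n}](a,u)|\le B\big(1+K[\lambda,G_{\hat H_n}](a)\big)^\gamma\qquad\text{for all }n,\ a\le a_n,\ u. \tag{8}
$$
*Every limit point $H'$ of $(\hat H_n)$ satisfies*
$$
|\Delta[\lambda,G_{H'}](a,u)|\le B\big(1+K[\lambda,G_{H'}](a)\big)^\gamma\qquad\text{for all }a,\ u. \tag{9}
$$

*Proof.* We have $N_n(Q(h,u))=N(Q(\min\{h,A_n\},u))$ and $A_n\ge A_1$. Lemma 2 therefore gives, for all $h$,
$$
\begin{aligned}
|N_n(Q(h,u))-\lambda(Q(h,u))|&\le B(1+V(h))^\gamma+V(h)\mathbf 1\{h>A_n\}\\
&\le B(1+V(h))^\gamma+Be^{ph-(p-1)A_n}.
\end{aligned}
$$
Let $H'\in\mathcal H_k$, $G=G_{H'}$ and $a\le a_n$. Put $h=a-m(y)$ and integrate against $G(\mathrm dy)$. By Jensen's inequality, the first term contributes at most $B(1+K[\lambda,G](a))^\gamma$. The second contributes a bounded amount, by (4) and $pa\le(p-1)A_n$. Thus
$$
|\Delta[N_n,G]-\Delta[\lambda,G]|+|K[N_n,G]-K[\lambda,G]|\le B_k(1+K[\lambda,G])^\gamma \tag{10}
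$$
for $a\le a_n$, uniformly in $n$ and in $H'\in\mathcal H_k$. Since $\gamma<1$, the ratio of $1+K[N_n,G]$ to $1+K[\lambda,G]$ is bounded away from $0$ and $\infty$, with the same uniformity.

Choose $k_0$ with $H^*\in\mathcal H_{k_0}$. By (7) and (10), $\sup_nD_n(H^*)<\infty$. The contrast $D_n$ is continuous in $H'$, because $N_n$ is finite and $H'\mapsto G_{H'}$ is continuous in total variation. The selected pair $(k_n,\hat H_n)$ therefore satisfies
$$
k_n+D_n(\hat H_n)\le k_0+\sup_lD_l(H^*)+1 .
$$
So $k_n$ and $D_n(\hat H_n)$ are bounded, and (10) gives (8).

Fix $a$ and $u$. Both $\Delta[\lambda,G](a,u)$ and $K[\lambda,G](a)$ are integrals against $G(\mathrm dy)$ of fixed functions bounded by $B(1+e^{a-m(y)})$. By (4), these functions are uniformly integrable over $\mathcal H_k$. Both quantities are therefore continuous on $\mathcal H_k$. Since $a_n\to\infty$, (9) follows from (8). ∎

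### 6.3 The candidates that survive

Keep the notation of (6). Put $R=m(Y)+m(Y')$ and
$$
\Psi_u(s)=\mathbb E[e^{-sR}\chi_u].
$$
By (4), this function is holomorphic on $0<\operatorname{Re}s<p$ and continuous on the closed strip.

**Lemma 3.** *Let $s\in[0,p)$. If $\Psi_u(s)=0$ for all $u$, then $\Lambda_s(H^*)=\Lambda_s(H')$.*

*Proof.* The hypothesis says that $\pi(Y)$ and $\pi(Y')$ have the same law after $Y$ is tilted by $e^{-sm(Y)}$ and $Y'$ by $e^{-sm(Y')}$. Let $t=\frac sd\mathbf 1+iw$ with $\sum_jw_j=0$. The function $y\mapsto e^{sm(y)-t\cdot y}$ is unchanged when a multiple of $\mathbf 1$ is added to $y$, so it is a function of $\pi(y)$. Integrating it gives
$$
\frac{\mathbb E\,e^{-t\cdot Y}}{\mathbb E\,e^{-sm(Y)}}=\frac{\mathbb E\,e^{-t\cdot Y'}}{\mathbb E\,e^{-sm(Y')}} .
$$
Cancel the gamma factors in (3), and divide by the same identity at $w=0$. This shows that the characteristic functions (1) agree. ∎

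**Proposition 2.** *If $H'\in\mathcal S_p$ satisfies (9), then one of the following holds.*

1. *$\sigma=0$, and $\Psi_u(0)=0$ for all $u$.*
2. *$\sigma>0$, and $\Psi_u\equiv0$ for all $u$.*
3. *$0<\sigma<1$, the measure $\rho$ has a pole, and every $\Psi_u$ vanishes at $\sigma$ at least to the order of that pole.*

*In particular, $\Lambda_s(H^*)=\Lambda_s(H')$ for some $s\in[0,1)$. One may take $s=\sigma$ when $\sigma<1$.*

*Proof.* Let $\Delta_0$ and $K_0$ be $\Delta[\lambda,G_{H'}]$ and $K[\lambda,G_{H'}]$ computed with $\rho$ restricted to $\{z\le1\}$. The restriction removes a finite mass, so $|\Delta_0|\le B(1+K_0)^\gamma$. Also $|\Delta_0|\le K_0$. Markov's inequality gives
$$
K_0(a)\le\zeta(s)\,\mathbb E[e^{-sR}]\,e^{sa}\qquad(\sigma<s\le p).
$$
Hence $\Delta_0(a,u)=O(e^{pa})$ as $a\to-\infty$, and $\Delta_0(a,u)=O(e^{\gamma sa})$ as $a\to+\infty$ for every $s>\sigma$. It follows that
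$$
\Phi_u(s)=s\int_{-\infty}^\infty e^{-sa}\Delta_0(a,u)\,\mathrm da
$$
is holomorphic on $\gamma\sigma<\operatorname{Re}s<p$. By (6) and Fubini's theorem,
$$
\Phi_u(s)=\zeta(s)\,\Psi_u(s)\qquad(\sigma<\operatorname{Re}s<p). \tag{11}
$$

Suppose that $\sigma>0$ and that some $\Psi_u$ is not identically zero. Since $\gamma\sigma<\sigma$, the quotient $\Phi_u/\Psi_u$ continues $\zeta$ meromorphically to a neighbourhood of $\sigma$. By Landau's theorem, $\sigma$ is not a regular point, so it is a pole. Thus $\zeta(s)\to\infty$ as $s\downarrow\sigma$. The Lévy integrability condition gives $\zeta(s)\le\zeta(1)<\infty$ for $s\ge1$, so $\sigma<1$. For every $u$, the product $\zeta\Psi_u=\Phi_u$ is holomorphic at $\sigma$. This is case 3.

Suppose now that $\sigma=0$, and let $\varepsilon>0$. For $a\ge0$ use $|\Delta_0|\le\varepsilon K_0+C_\varepsilon$, and for $a<0$ use $|\Delta_0|\le Be^{pa}$. For real $s\in(0,1)$, (11) then gives
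$$
\zeta(s)\,|\Psi_u(s)|\le\varepsilon\,\zeta(s)\,\mathbb E\,e^{-sR}+C_\varepsilon+\frac{Bs}{p-s}.
$$
As $s\downarrow0$ we have $\zeta(s)\to\infty$, because $\rho$ is infinite. Therefore $|\Psi_u(0)|\le\varepsilon$ for every $\varepsilon$, which is case 1.

The last two assertions follow from Lemma 3. ∎

### Proof of Theorem 1

Assume (c). By Proposition 1, the sequence $(\hat H_n)$ stays in a compact set $\mathcal H_k$. By Proposition 2, each limit point $H'$ shares with $H^*$ a profile of some order $s\in[0,1)$. Hence $\theta(H')=\theta(H^*)=\theta(H)$. Continuity of $\theta$ on $\mathcal H_k$ gives $\hat\theta_n\to\theta(H)$, which is (a). Clearly (a) implies (b).

It remains to prove the last assertion, which also shows that (b) implies (c). Suppose that $\Lambda_s(H)=\Lambda_s(H')$ and $\theta(H)\ne\theta(H')$. Denote by $\rho\circledast H$ the image of $\rho\otimes H$ under $(z,S)\mapsto zS$. This is the intensity of the jump vectors of the CoRM. We describe a jump vector $y$ by the coordinates $(g(y),y/g(y))$.

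If $s>0$, a change of variable gives
$$
\rho_s\circledast H=\mathbb E[g(S)^s]\;\rho_s\otimes\Lambda_s(H).
$$
Multiply $S'$ by a constant so that $\mathbb E\,g(S')^s=\mathbb E\,g(S)^s$. This changes neither its profile nor its parameter, and it gives $\rho_s\circledast H=\rho_s\circledast H'$.

If $s=0$, then given $S$ the radial coordinate has intensity $t^{-1}\mathbf 1\{t\le g(S)\}\,\mathrm dt$. Hence $\rho_0\circledast H$ differs from $\rho_0\otimes\Lambda_0(H)$ by a signed measure of total variation at most $\mathbb E|\log g(S)|<\infty$. The same holds for $H'$.

In both cases, $\rho\circledast H-\rho\circledast H'$ is a finite signed measure whenever $\rho$ is nearly $s$-stable. Construct the two Poisson processes of jumps from a common one, whose intensity is the minimum of the two intensities, and two independent remainders of finite intensity. With positive probability both remainders are empty. On that event the two CoRMs, their entire samples and the auxiliary randomness can be taken equal. No estimator can then converge in probability to $\theta(H)$ under the first model and to $\theta(H')$ under the second. ∎

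The same coupling shows that $\rho$ cannot be distinguished consistently from a finite perturbation of it, as stated in the Introduction.

### Proof of Corollary 1

The case $d=2$ follows from Example 1 and Theorem 1. Let $d\ge3$, and let $H,H'$ be product laws with the same profile of order $s\in[0,1)$. Put $M_j(t)=\mathbb E\,S_j^t$ and
$$
f_j(x)=\frac{M_j(s/d+ix)}{M_j(s/d)},
$$
and define $\tilde M_j,\tilde f_j$ in the same way from $H'$. By (1), $\prod_jf_j(w_j)=\prod_j\tilde f_j(w_j)$ whenever $\sum_jw_j=0$.

Near zero, the functions $l_j=\log(f_j/\tilde f_j)$ are continuous and vanish at zero. For distinct indices $j,j',j''$ and small $x,y$,
$$
l_j(x)+l_{j'}(y)+l_{j''}(-x-y)=0 .
$$
Setting $x=0$ or $y=0$ shows that the $l_j$ coincide near zero and are additive there. Since $l_j(-x)=\overline{l_j(x)}$, we obtain $l_j(x)=i\kappa x$ with $\kappa$ real.

Hence $M_j(t)=c_je^{\kappa t}\tilde M_j(t)$ on a segment of the line $\operatorname{Re}t=s/d$, for some constant $c_j$. Both sides are holomorphic on $0<\operatorname{Re}t<1$ and continuous on the closed strip. They therefore agree on the whole strip. For $s>0$ this follows from the identity theorem, and for $s=0$ from Schwarz reflection across the segment. Taking $t=0$ gives $c_j=1$, and taking $t$ imaginary shows that $S_j$ has the law of $e^\kappa S_j'$. Thus (c) holds, and the proof of Theorem 1 gives the claim. ∎

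### Proof of Corollary 2

We follow the martingale argument of Doob (1949). Let $\varphi$ be a bounded continuous function of the parameter, and write $\tilde P=(\tilde P_1,\dots,\tilde P_d)$. Under direct sampling, the conditional law of $\hat\theta_n$ given $(H,\rho,\tilde P)$ depends only on $\tilde P$. By Theorem 1 and dominated convergence,
$$
\mathbb E[\varphi(\hat\theta_n)\mid\tilde P]\to\varphi(\theta(H))\quad\text{almost surely}.
$$
So $\varphi(\theta(H))$ is almost surely a measurable function of $\tilde P$.

In either sampling scheme, the infinite sample determines the sampling distribution of each group. It thus determines $\tilde P$, and it does so measurably, because an injective Borel map between Polish spaces has a Borel inverse on its range. By martingale convergence, the posterior mean of $\varphi(\theta(H))$ tends almost surely to $\varphi(\theta(H))$. The range of $\theta$ is separable, so a countable family of functions $\varphi$ determines weak convergence. Fubini's theorem completes the proof. ∎

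### Proof of Theorem 2

(i) Let $\rho$ be pole-free, and let $H'$ be a limit point of $(\hat H_n)$. Only case 2 of Proposition 2 can occur. By Lemma 3, $\Lambda_s(H^*)=\Lambda_s(H')$ for all $s\in(0,p)$. Take independent $S\sim H^*$ and $S'\sim H'$, and put $Z_0=g(S)g(S')$. For bounded measurable $\varphi$ and $s\in(0,p)$,
$$
\mathbb E\big[Z_0^s\,\varphi(S/g(S))\big]=\mathbb E\big[Z_0^s\,\varphi(S'/g(S'))\big].
$$
By uniqueness of Mellin transforms, $(Z_0,S/g(S))$ and $(Z_0,S'/g(S'))$ have the same law. Multiplying the two entries shows that $g(S')S$ and $g(S)S'$ have the same law. So $H^*$ and $H'$ differ by a common factor. If $\theta$ is invariant under this relation, consistency follows as in Theorem 1.

Conversely, suppose that $ZS$ and $Z'S'$ have the same law. Let
$$
\rho(\mathrm dz)=z^{-3/2}(1+\log^2z)^{-1}\mathbf 1\{z\le1\}\,\mathrm dz .
$$
Let $\rho_Z$ be the intensity obtained by multiplying each jump by an independent copy of $Z$, and define $\rho_{Z'}$ likewise. Both are directing measures. Their Mellin transforms are finite at $1/2$ and infinite below $1/2$, so both are pole-free. Moreover $\rho_Z\circledast H=\rho_{Z'}\circledast H'$, so the two models give the same law to the data. A consistent estimator can exist only if $\theta(H)=\theta(H')$.

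(ii) Let $H'$ be a limit point of $(\hat H_n)$. Either case 2 of Proposition 2 holds, or case 3 holds with a pole of order at least two. In both cases there is $s\in(0,1)$ at which every $\Psi_u$ vanishes together with its derivative.

Tilt $Y$ by $e^{-sm(Y)}$ and $Y'$ by $e^{-sm(Y')}$, and write $\tilde{\mathbb E}$ for the resulting expectation. The vanishing of $\Psi_u(s)$ says that $\pi(Y)$ and $\pi(Y')$ have a common tilted law. The vanishing of the derivative says that $\tilde{\mathbb E}[(m(Y)+m(Y'))\chi_u]=0$ for all $u$. By independence of $Y$ and $Y'$, this gives
$$
\tilde{\mathbb E}[m(Y)\mid\pi(Y)=v]-\tilde{\mathbb E}[m(Y')\mid\pi(Y')=v]=\kappa
$$
for almost every $v$ under the common law, where $\kappa=\tilde{\mathbb E}\,m(Y)-\tilde{\mathbb E}\,m(Y')$. Since $m(y)-y_2$ is a function of $\pi(y)$, the same identity holds with $Y_2,Y_2'$ in place of $m(Y),m(Y')$.

For $0<t<s$, the function $e^{sm(y)-(s-t)y_1-ty_2}$ depends only on $v=\pi(y)$. Multiply the identity by this function, integrate against the common law, and divide by the integral of the function. All these integrals are finite, because the scores have finite means and $r=2$. By independence of the two coordinates,
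$$
\frac{\mathbb E[Y_2e^{-tY_2}]}{\mathbb E[e^{-tY_2}]}-\frac{\mathbb E[Y_2'e^{-tY_2'}]}{\mathbb E[e^{-tY_2'}]}=\kappa\qquad(0<t<s).
$$
Integrating in $t$ from $0$ gives $\mathbb E\,e^{-tY_2}=e^{-\kappa t}\,\mathbb E\,e^{-tY_2'}$. After cancelling the gamma factor, this shows that the second marginal of $H'$ is a rescaling of that of $H^*$. The first marginal is treated in the same way. Hence $\theta(H')=\theta(H)$, and consistency follows as before. ∎

### Proof of Theorem 3

*Upper bound.* Let $G_{\theta,b}$ be $G_{H_\theta}$ shifted by $b\in\mathbb R^d$. Write $G=G_{H^*}=G_{\theta,b^*}$, and let $Y\sim G$. Write also
$$
G_{\hat H_n}=G_{\hat\theta_n,\;b^*+\beta_n+t_n\mathbf 1},\qquad \textstyle\sum_j\beta_{nj}=0 .
$$
By Proposition 1, $(\hat\theta_n,\beta_n,t_n)$ stays in a compact set. Every limit point of $(\hat H_n)$ has the same profile of order $\sigma$ as $H^*$, by Proposition 2. Thus $\hat\theta_n\to\theta$ by (A2). Also $\beta_n\to0$, because $\beta_n$ translates the profile in logarithmic coordinates, and no probability law is invariant under a nonzero translation. Put
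$$
G_n=G_{\hat\theta_n,\,b^*+\beta_n},\qquad \delta_n=|(\hat\theta_n-\theta,\beta_n)|,\qquad a_n'=a_n-t_n,\qquad U_n=U(e^{-a_n'}).
$$
Since $a_n'=(1-1/p)\log n+O(1)$, it suffices to prove that $\delta_n=O(U_n^{\gamma-1})$.

Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) and monotonicity give $U(e^{-a-h})\le C(1+e^h)\,U(e^{-a})$ for all real $h$ and all large $a$. We have
$$
\lambda(Q(a,u))=\mathbb E\big[U(e^{m(Y)-a})\,\mathbf 1\{\pi(Y)\le u\}\big].
$$
By dominated convergence, as $a\to\infty$,
$$
\frac{\lambda(Q(a-h,u))}{U(e^{-a})}\to e^{-\sigma h}\,\mathbb E\big[e^{-\sigma m(Y)}\mathbf 1\{\pi(Y)\le u\}\big], \tag{12}
$$
and the left side is at most $B(1+e^{-h})$. In particular, $K[\lambda,G_n](a_n')=O(U_n)$. A shift of the candidate by $t_n\mathbf 1$ only shifts $a$, so (8) gives
$$
\Delta[\lambda,G_n](a_n',u)=O(U_n^\gamma). \tag{13}
$$

Suppose that $\delta_nU_n^{1-\gamma}\to\infty$ along a subsequence. Passing to a further subsequence, $(\hat\theta_n-\theta,\beta_n)/\delta_n$ converges to a unit vector $(e,\beta)$.

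The weight $\omega(y)=1+\exp(-\frac pd\sum_jy_j)$ is submultiplicative. The density of $(\log W_1,\dots,\log W_d)$ and its gradient belong to $L^1(\omega)$. Together with (A1), this shows that the density of $G_{\theta,b}$ is continuously differentiable in $(\theta,b)$ as an element of $L^1(\omega)$. Hence $(G_n-G)/\delta_n$ converges in $L^1(\omega)$ to the directional derivative $\dot G$ along $(e,\beta)$.

By (7), $\Delta[\lambda,G_n]=\Delta[\lambda,G_n-G]$. Apply (12) with $h=m(y)$, noting that $1+e^{-m(y)}\le2\omega(y)$. Dominated convergence gives
$$
\frac{\Delta[\lambda,G_n](a_n',u)}{\delta_nU_n}\to\int e^{-\sigma m(y)}\Big(\mathbb E\big[e^{-\sigma m(Y)}\mathbf 1\{\pi(Y)\le u\}\big]-\mathbf 1\{\pi(y)\le u\}\,\mathbb E\,e^{-\sigma m(Y)}\Big)\dot G(\mathrm dy).
$$
By (13) this limit is zero for every $u$. So the image of $e^{-\sigma m}\dot G$ under $\pi$ is a constant multiple $\kappa$ of the image of $e^{-\sigma m}G$.

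Let $t=\frac\sigma d\mathbf 1+iw$ with $\sum_jw_j=0$. Integrating $e^{\sigma m(y)-t\cdot y}$ as in Lemma 3 gives
$$
\int e^{-t\cdot y}\,\dot G(\mathrm dy)=\kappa\int e^{-t\cdot y}\,G(\mathrm dy).
$$
By (3), for $w$ near zero this reads
$$
\partial_e\log M_\theta(t)-t\cdot\beta=\kappa .
$$
Condition (A3) forces $e=0$. Then $w\cdot\beta$ is constant near zero. Since $\sum_j\beta_j=0$, it follows that $\beta=0$. This contradicts $|(e,\beta)|=1$ and proves the upper bound.

*Lower bound.* Use the construction in Lemma 1, before time is rescaled. Keep the atoms that have at least one point before time $t$ in some group. Mark each with its jump, scores, location and points up to time $t$. These marked atoms form a Poisson process of finite intensity. The squared Hellinger distance between the intensities under $H_\theta$ and $H_{\theta'}$ is
$$
\mathsf h^2=\iint\big(\sqrt{h_\theta}-\sqrt{h_{\theta'}}\big)^2\big(1-e^{-tz\sum_js_j}\big)\,\mathrm ds\,\rho(\mathrm dz)\le C|\theta-\theta'|^2\int(1-e^{-tz})\,\rho(\mathrm dz).
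$$
We used $1-e^{-cx}\le(1+c)(1-e^{-x})$. By Karamata's theorem, the last integral is asymptotic to $\Gamma(1-\sigma)U(1/t)$. The Hellinger affinity of the two Poisson laws is $e^{-\mathsf h^2/2}$.

Take $t=Ln$. The data at stage $n$ are a function of this marked process as soon as each group has at least $n$ points. Given the CoRM, the number of points in group $j$ is Poisson with mean $LnT_j$. For $x,c>0$,
$$
\mathbb P(T_j\le x)\le\exp\{-U(x/c)\,\mathbb P(S_j>c)\}.
$$
For a suitable fixed $c$, the right side tends to zero as $x\downarrow0$, uniformly in $\theta'$ near $\theta$. We can therefore fix $L$ so that every group has $n$ points with probability at least $7/8$, for all large $n$ and all such $\theta'$.

Now choose $\theta_n$ with $|\theta_n-\theta|=2\varepsilon\,U(1/n)^{-1/2}$. If $\varepsilon$ is small enough, the laws of the two marked processes are within $1/8$ in total variation for all large $n$. The laws of the data are then within $3/8$. The open balls of radius $\varepsilon\,U(1/n)^{-1/2}$ around $\theta$ and $\theta_n$ are disjoint. Hence, for any estimator, the two probabilities of missing the respective ball add up to at least $5/8$, and one of them exceeds $1/4$. ∎
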